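\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\dAc}{\partial A_c}
\newcommand{\cl}{\mathrm{cl}}

\begin{document}

\title{A short proof of the coverage theorem for excursion sets\\
in asymptotically Gaussian random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sommerfeld, Sain and Schwartzman bracket the excursion set of an unknown function between two excursion sets of a standardized estimator. Their main theorem expresses the limiting coverage probability through the supremum of a Gaussian field over the true contour. We give a short proof of this theorem under its original assumptions. Coverage holds whenever the standardized error lies in a band that does not depend on the sample size. The band is an open set of continuous functions, so the portmanteau theorem applies to it directly. No shrinking neighborhoods of the contour, Hausdorff distances or equicontinuity estimates are needed. We include a proof that the Gaussian supremum has no atoms, which the original argument takes for granted.
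\end{abstract}

\section{Introduction}

Suppose that a climate model produces noisy temperature maps and that we want to locate the region where the mean warming is at least $2^\circ$C. Thresholding the estimated warming gives a region but says nothing about its reliability. This question led \citet{SSS2015} to introduce Coverage Probability Excursion (CoPE) sets.

In their setting, $\mu$ is an unknown function on a compact domain $S$ and the object of interest is $A_c=\{\s\in S:\mu(\s)\ge c\}$. An estimator $\hat\mu_n$ is thresholded at $a$ standard errors above and below $c$, which gives sets $\hat A_c^+$ and $\hat A_c^-$. We speak of \emph{coverage} when
\begin{equation}\label{eq:inclusion}
\hat A_c^+\subset A_c\subset \hat A_c^-.
\end{equation}
Their Theorem 1 states that if the standardized error converges to a Gaussian field $G$, then the probability of \eqref{eq:inclusion} tends to $P[\sup_{\dAc}|G|\le a]$. The purpose of this note is to simplify its proof.

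Earlier work on inclusions like \eqref{eq:inclusion} follows two main lines. The first seeks the exact coverage at a given level; for density estimation see \citet{MP2013} and \citet{QP2019}. \citet{SSS2015} split $S$ into a neighborhood of the contour $\dAc$, which shrinks at a suitably chosen rate, and its complement. A tail bound disposes of the complement. The supremum over the neighborhood is handled by a lemma on Hausdorff convergence together with asymptotic equicontinuity of the error fields. \citet{MSN2022} build on this theory to treat intersections and unions of excursion sets. \citet{TRS2024} weaken the assumptions and obtain the limit from a general metatheorem, but to apply it they again prove convergence of suprema over thickened level sets that converge in Hausdorff distance (see their Remarks 3 and 4). \citet{MT2025} reach piecewise continuous limits by means of a new mode of convergence and a generalization of the extended continuous mapping theorem. These frameworks cover many situations that we do not consider.

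The second line inverts a simultaneous confidence band for $\mu$, as in \citet{RTS2022}. The argument is elementary and treats all levels at once. For a single level, however, it is conservative: the usual band leads to the supremum of $|G|$ over all of $S$ instead of over $\dAc$.

Our observation is that a band argument does give the exact limit, provided the band widens in proportion to $|\mu-c|$. Such a band depends on the unknown $\mu$, which is harmless because it appears only in the proof. We have not seen the coverage theorem proved in this way, although the ingredients are familiar. The continuity argument behind the upper bound is that of \citet{SSS2015}, and \citet{TRS2024} also conclude with the portmanteau theorem. Replacing a large slack by a smaller one is a common device in the study of moment inequalities \citep[e.g.][]{AS2010}. Our compactness step is the one in Dini's theorem; it is closely related to the directional differentiability of the maximum \citep[see][]{CCR2020}, which we do not use. Finally, the absence of atoms for Gaussian suprema is classical \citep{Y1968,T1975}, and we reprove it by a standard conditioning argument.

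\subsubsection*{Outline of the paper}

Section \ref{sec:coverage} states the theorem, explains the band and records two corollaries of the argument. The appendix contains the complete proofs.

\section{Coverage of CoPE sets - error control by a fixed band}\label{sec:coverage}

Let $S\subset\RR^N$ be compact, and let $C(S)$ be the space of continuous real functions on $S$ with the supremum norm. Boundaries and closures are taken relative to $S$, and $\sup\emptyset=-\infty$. The hypotheses are those of \citet[Assumption 1]{SSS2015}.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item[(a)] $\mu\in C(S)$ and $\{\s:\mu(\s)=c\}=\dAc$.
\item[(b)] Each $\hat\mu_n$ is a random element of $C(S)$.
\item[(c)] For some positive numbers $\tau_n\to0$ and some strictly positive $\sigma\in C(S)$, the fields
\[
G_n=\frac{\hat\mu_n-\mu}{\tau_n\sigma}
\]
converge weakly in $C(S)$ to a centered Gaussian field $G$ with unit variance and continuous paths.
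\end{enumerate}
\end{assumption}

The condition $0<\tau_n\to0$ is tacit in the original statement, whose proof chooses positive $\eta_n\to0$ with $\eta_n/\tau_n\to\infty$. It cannot be dropped.\footnote{Let $S$ be a single point, $\mu=c+1$, $\sigma=\tau_n=1$ and $\hat\mu_n=\mu+G$. The contour is empty, but the coverage probability is $P[G\ge-a-1]<1$ for every $n$.}

For a constant $a\ge0$ the CoPE sets are
\[
\hat A_c^{\pm}=\{\s\in S:T_n(\s)\ge\pm a\},\qquad\text{where}\quad T_n=\frac{\hat\mu_n-c}{\tau_n\sigma}.
\]

\begin{thm}[\citealp{SSS2015}]\label{thm:main}
Under Assumption \ref{ass}, for every $a\ge0$,
\[
\lim_{n\to\infty}P\left[\hat A_c^+\subset A_c\subset\hat A_c^-\right]
=P\left[\sup_{\dAc}|G|\le a\right].
\]
\end{thm}

To see the idea, put $f=(\mu-c)/\sigma$, so that $T_n=G_n+f/\tau_n$. Coverage can fail at a point only if $|G_n|\ge a+|f|/\tau_n$ there. Once $1/\tau_n\ge k$, it is therefore enough that
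\[
|G_n|<a+k|f|\quad\text{on }S.
\]
For fixed $k$ this band does not move with $n$, and we may pass from $G_n$ to $G$ at once. Only afterwards do we let $k\to\infty$, which removes the constraint everywhere except on the contour. The reduction to the contour is thus made for one continuous function at a time. In the original proof it is made for the whole sequence $(G_n)$, and that is what calls for a rate, a separate tail bound and a modulus of continuity.

The only result on weak convergence that we use is the portmanteau theorem \citep[Theorem 2.1]{B1999}: if $X_n\to X$ weakly in a metric space, then
\[
\liminf_{n\to\infty} P[X_n\in U]\ge P[X\in U]\quad\text{and}\quad
\limsup_{n\to\infty} P[X_n\in F]\le P[X\in F]
\]
for every open set $U$ and every closed set $F$.

The same band gives the confidence statement for the contour in \citet[Corollary 1]{SSS2015}.

\begin{cor}\label{cor:contour}
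Under Assumption \ref{ass}, for every $a\ge0$,
\[
\lim_{n\to\infty}P\left[\dAc\subset\cl\bigl(\hat A_c^-\setminus\hat A_c^+\bigr)\right]
=P\left[\sup_{\dAc}|G|\le a\right].
\]
\end{cor}

\citet[Corollary 3]{TRS2024} showed that no condition on the level set is needed if the inner inclusion is written with strict inequalities. In the present setting this also follows from the same band.

\begin{cor}\label{cor:strict}
Let $\mu\in C(S)$ and let parts (b) and (c) of Assumption \ref{ass} hold. Then for every $a\ge0$,
\[
\lim_{n\to\infty}P\left[\{T_n>a\}\subset\{\mu>c\}\text{ and }A_c\subset\hat A_c^-\right]
=P\left[\sup_{\{\mu=c\}}|G|\le a\right].
\]
\end{cor}

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
With $f=(\mu-c)/\sigma$ we have $A_c=\{f\ge0\}$, $\dAc=\{f=0\}$ and $T_n=G_n+f/\tau_n$. Coverage is the event\footnote{It is measurable: the first condition on $T_n$ is closed in $C(S)$, and the second is the intersection over $j\ge1$ of the open conditions ``$T_n<a$ on the compact set $\{f\le-1/j\}$''.}
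\[
E_n=\{T_n\ge-a\text{ on }A_c\ \text{ and }\ T_n<a\text{ on }S\setminus A_c\}.
\]
For $k=1,2,\dots$ define
\[
U_k=\{g\in C(S):|g|<a+k|f|\text{ on }S\},\qquad
F=\{g\in C(S):|g|\le a\text{ on }\dAc\}.
\]
The set $F$ is closed, and $U_k$ is open because $S$ is compact. Whenever $1/\tau_n\ge k$,
\begin{equation}\label{eq:sandwich}
\{G_n\in U_k\}\subset E_n\subset\{G_n\in F\}.
\end{equation}
Indeed, if $G_n\in U_k$, then $T_n\ge G_n+k|f|>-a$ on $A_c$ and $T_n\le G_n-k|f|<a$ on $S\setminus A_c$. If $E_n$ occurs, then continuity gives $|T_n|\le a$ on the common boundary $\dAc$ of these two sets, and there $T_n=G_n$.

By \eqref{eq:sandwich} and the portmanteau theorem, for every $k$,
\[
P[G\in U_k]\le\liminf_{n\to\infty}P[E_n]\le\limsup_{n\to\infty}P[E_n]\le P[G\in F].
\]
The sets $U_k$ increase to $\{g:\sup_{\dAc}|g|<a\}$. For if $|g|<a$ on $\{f=0\}$, then the increasing open sets $\{\s:|g(\s)|<a+k|f(\s)|\}$ cover the compact set $S$, so one of them equals $S$; the reverse inclusion is clear. Letting $k\to\infty$ therefore gives
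\[
P\left[\sup_{\dAc}|G|<a\right]\le\liminf_{n\to\infty}P[E_n]\le\limsup_{n\to\infty}P[E_n]
\le P\left[\sup_{\dAc}|G|\le a\right].
\]
The two ends agree by the following classical fact, which is the only place where Gaussianity enters.

\begin{lem}\label{lem:atoms}
For every compact $K\subset S$ and every $a\in\RR$, we have $P[\sup_K|G|=a]=0$.
\end{lem}

\begin{proof}
We may assume $K\neq\emptyset$. Fix $\bt\in K$ and let $r(\s)=E[G(\s)G(\bt)]$. Since $e^{r(\s)-1}=E\cos(G(\s)-G(\bt))$, bounded convergence shows that $r$ is continuous. Hence $V_{\bt}=\{\s\in K:r(\s)>1/2\}$ is an open neighborhood of $\bt$ in $K$.

Write $G=H+G(\bt)\,r$. The continuous field $H$ is jointly Gaussian with $G(\bt)$ and uncorrelated with it, so the two are independent. For each fixed path of $H$, the function
\[
x\longmapsto\sup_{V_{\bt}}\,(H+xr)
\]
is finite and grows by at least $\delta/2$ when $x$ grows by $\delta>0$. It thus takes the value $a$ for at most one $x$. As $G(\bt)$ is standard normal, Fubini's theorem gives $P[\sup_{V_{\bt}}G=a]=0$. The same holds for $-G$, which has the same law as $G$.

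Finitely many sets $V_{\bt_1},\dots,V_{\bt_m}$ cover $K$. Then $\sup_K|G|$ is the largest of the $2m$ variables $\sup_{V_{\bt_i}}(\pm G)$, and almost surely none of them equals $a$.
\end{proof}

Taking $K=\dAc$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:contour}]
Since $\hat A_c^-\setminus\hat A_c^+=\{-a\le T_n<a\}$, we have
\[
\{|T_n|<a\}\subset\cl\bigl(\hat A_c^-\setminus\hat A_c^+\bigr)\subset\{|T_n|\le a\}.
\]
On $\dAc$ we have $f=0$ and $T_n=G_n$. Hence \eqref{eq:sandwich} also holds with the event of the corollary\footnote{This event is measurable too. It says that for each ball $B$ with rational center and radius that meets $\dAc$, there is a $j\ge1$ such that $T_n$ takes a value in $[-a,a-1/j]$ on $\cl(B\cap S)$. For fixed $B$ and $j$ this is a closed condition on $T_n$.} in place of $E_n$. The rest of the proof of Theorem \ref{thm:main} uses no other property of $E_n$.
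\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:strict}]
The event in question says that $T_n\le a$ on $\{f\le0\}$ and $T_n\ge-a$ on $\{f\ge0\}$. As before, it occurs if $G_n\in U_k$ and $1/\tau_n\ge k$. When it occurs, $|G_n|=|T_n|\le a$ on $\{f=0\}$. This is \eqref{eq:sandwich} with $\{f=0\}$ in place of $\dAc$ in the definition of $F$, and the rest of the proof of Theorem \ref{thm:main} applies with the same replacement.
\end{proof}

\end{document}
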